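\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\full}{\mathrm{full}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Fractional Reaction Coordinates:\\ Attainable Effective Dynamics and a Convex Variational Principle}
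\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reaction coordinate (RC) $\xi:\R^n\to\R^r$ reduces an overdamped Langevin process to an effective diffusion in $\R^r$. We ask which dynamics can be obtained in this way as $\xi$ varies, and answer in terms of matrix fields $0\preceq Q(x)\preceq I$. For $r\ge4$, every reversible diffusion with the same equilibrium and with diffusion tensor $Q^{-1}$, where $\tr Q\le r-1$, is a limit of effective dynamics of smooth $r$-dimensional RCs. Conversely, every limit is at least as fast as such a diffusion with $\tr Q\le r$. The constants $r-1$, $r$ and $4$ are optimal. It follows that, up to one dimension, the search for an optimal RC is a convex problem, whose dual is a Thomson principle for currents. We also show that the full dynamics, accelerated by a constant factor $c$, is such a limit exactly when $c\ge(n-1)/(r-1)$. After a change of the unit of time, four coordinates therefore reproduce the entire transition kernel to any accuracy, uniformly over all times beyond a given lag.
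\end{abstract}

\section{Introduction}

A standard way to reduce a high-dimensional stochastic process is to choose a few observables, called \emph{reaction coordinates} (RCs), and to average the dynamics over their level sets. Once the RC is fixed, the resulting \emph{effective dynamics} has no free parameters. Its quality depends on the choice of the RC alone.

Bittracher, Mollenhauer, Koltai and Sch\"utte \cite{BMKS} proposed to make this choice by a variational principle. They aimed at a loss function that controls the long-term dynamics, at conditions under which good RCs exist, and at a tractable optimization problem. The main difficulty in this programme is that RCs form a highly non-convex family. The tangent planes of their level sets satisfy integrability conditions, and the level sets must be labelled by points of $\R^r$. To our knowledge, there has been no general description of the reduced models that this family can produce. We give such a description for overdamped Langevin dynamics. It has four parts.

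\paragraph{Attainable dynamics.}
An RC determines at each point an orthogonal projection of rank at most $r$, onto the directions that it resolves. We replace this projection by any symmetric matrix $0\preceq Q(x)\preceq I$, and call the field $Q$ a \emph{fractional RC}. Its trace plays the role of the dimension, and its dynamics is the reversible diffusion with tensor $Q^{-1}$. For $r\ge4$, every fractional RC of trace at most $r-1$ is realized in the limit by smooth $r$-dimensional RCs (Theorem~\ref{thm:main}). No integrability, continuity or time scale separation is assumed.

\paragraph{A convex variational principle.}
Consequently, the best score of an $r$-dimensional RC lies between the values of one convex problem in dimensions $r-1$ and $r$ (Theorem~\ref{thm:convex}). The ratio of these two values is at least $1-1/r$, whatever the system and its dimension. This applies to a loss that bounds the error of the transition kernel at all times beyond the lag time.

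\paragraph{Universality of four coordinates.}
Effective dynamics are always too fast. We show that the error can be made a pure rescaling of time, and that the least possible factor is exactly $(n-1)/(r-1)$, for every potential (Theorem~\ref{thm:main} and Corollary~\ref{cor:four}).

\paragraph{Obstructions in low dimension.}
The realization theorem fails for $r=2$ and $r=3$, again for every potential. The reasons are non-planarity and non-orientability.

\medskip
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:char} states the characterization, and Section~\ref{sec:var} derives the variational principle from it. Section~\ref{sec:construction} constructs the RCs. Section~\ref{sec:examples} contains an example and the proofs of sharpness, and Section~\ref{sec:discussion} discusses limitations. Two lemmas are proved in the appendices.

\section{Related work}\label{sec:related}

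\paragraph{Characterization of good RCs.}
In \cite{BMKS}, an RC is judged by the $L^1$ distance of the transition kernel from a kernel that depends on the starting point only through the RC. This extends the transition manifold approach \cite{BKK}. Zhang and Sch\"utte \cite{ZS} use relative entropy instead. Kozdoba and Mannor \cite{KM} use a $\chi^2$ criterion, and show that any number of coordinates above twice an intrinsic dimension suffices for it. These criteria concern a fixed lag time.

The effective diffusion studied here is that of Legoll and Leli\`evre \cite{LL}. For a given RC, its relaxation rates are at least the true ones, and the errors are estimated in \cite{ZHS,NKBC}. Nateghi, Wu and N\"uske \cite{NWN} train neural networks to minimize these rates. Pointwise alignment of gradients is used for nonlinear dimension reduction in \cite{BMPZ}. These works analyse a given RC or optimize over a parametric family, whereas we study the set of all effective dynamics.

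\paragraph{Homogenization.}
Our viewpoint comes from the theory of composites \cite{Milton}. An RC acts like a polycrystal with conductivity $1$ in $r$ directions and infinite conductivity in the others. Lamination and the use of divergence-free test fields are standard in that theory. For $n=3$ and $r=2$, the number $(n-1)/(r-1)=2$ is a limiting case of the optimal polycrystal bound of \cite{Schulgasser,ACLM}. Our lower bound on the acceleration uses the same null Lagrangian, which also appears in Lin's proof that $x/|x|$ minimizes energy \cite{Lin}. Camar-Eddine and Seppecher \cite{CS} determined the closure of the diffusion functionals in three dimensions when the coefficients can be chosen freely. Here the coefficients are dictated by a map to $\R^r$.

\paragraph{Low-rank maps and sampling.}
Laminates that produce Sobolev maps with gradients of low rank are constructed in \cite{FMO,LMP}, and obstructions to smooth low-rank approximation appear in \cite{GH}. We need in addition the precise energy, and a global factorization through $\R^r$. For the energy we observe that the \emph{priority sampling} scheme of Duffield, Lund and Thorup \cite{DLT} is a limit of laminates. The loss of a single dimension then comes from Szegedy's theorem \cite{Szegedy} that this scheme is optimal up to one sample. For the factorization we combine retraction onto a skeleton, a familiar tool for Sobolev maps \cite{HL}, with a randomized capacity argument.

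\section{Characterization of attainable effective dynamics}\label{sec:char}

\subsection{The dynamics and standing assumptions}

Consider $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t$ on $\R^n$, with smooth $V$ and invariant probability measure $d\mu=\pi\,dx$, $\pi\propto e^{-V}$. The spaces $L^2$ and $H^1$, the norm $\|\cdot\|$ and the product $\langle\cdot,\cdot\rangle$ refer to $\mu$. The generator is $L=\dv_\mu\nabla$, where $\dv_\mu J=\pi^{-1}\dv(\pi J)$. The Dirichlet form is
\[
\cE(u)=\int|\nabla u|^2\,d\mu\quad(u\in H^1),\qquad \cE(u)=\infty\quad(u\notin H^1).
\]
We assume that $H^1$ embeds compactly into $L^2$. Then $-L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots$ and an orthonormal basis of eigenfunctions $\varphi_i$. For statements about transition kernels we also assume
\begin{equation}\label{eq:trace}
\textstyle\sum_i e^{-\lambda_it}<\infty\qquad\text{for all }t>0.
\end{equation}
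The transition density of $X_t$ is denoted by $p^t$. As in \cite{BMKS}, kernels are compared in the norm $\|p\|_{\mathbb K}=\iint|p(x,y)|\,dy\,d\mu(x)$. It is at most the Hilbert--Schmidt norm of the corresponding operator on $L^2$.

A \emph{model} is a lower semicontinuous quadratic form $\cF:L^2\to[0,\infty]$ with $\cF\ge\cE$ and $\cF(1)=0$. It generates a self-adjoint semigroup $P^t$ on the closure of its domain. We extend $P^t$ by zero on the orthogonal complement. The resolvent $R(\alpha)=\int_0^\infty e^{-\alpha t}P^t\,dt$, $\alpha>0$, satisfies
\begin{equation}\label{eq:primal}
\langle f,R(\alpha)f\rangle=\max_{u\in L^2}\big\{2\langle f,u\rangle-\alpha\|u\|^2-\cF(u)\big\},
\end{equation}
with maximizer $u=R(\alpha)f$. We identify a model with $R=R(1)$. Models then correspond to the operators with $0\preceq R\preceq R_\full:=(1-L)^{-1}$ and $R1=1$. They are said to \emph{converge} if these operators converge in norm.

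\begin{lemma}\label{lem:conv}
The set of models is compact. If $R_k\to R$, then:
\begin{enumerate}
\item[(i)] $\sup_{t\ge\tau}\|P_k^t-P^t\|\to0$ in operator norm for every $\tau>0$. Under \eqref{eq:trace}, the same holds in Hilbert--Schmidt norm.
\item[(ii)] Whenever $\cF(u)<\infty$, there are $u_k\to u$ in $L^2$ with $\cF_k(u_k)\to\cF(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $R=R_\full^{1/2}BR_\full^{1/2}$ with $0\preceq B\preceq I$. Since $R_\full$ is compact, weak convergence of $B$ implies norm convergence of $R$. This gives compactness.

We have $P^t=h_t(R)$ with $h_t(s)=e^{-t(1/s-1)}$ and $h_t(0)=0$. On functions of mean zero, the spectrum of every model lies in $[0,1/(1+\lambda_1)]$. On this interval the family $(h_t)_{t\ge\tau}$ is relatively compact in the uniform norm, which gives the first claim of (i). By the min-max principle, $\tr P^t\le\tr e^{tL}$ for every model. The second claim follows, because the squared Hilbert--Schmidt norm is at most the product of the operator norm and the trace norm.

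In (ii), take $u_k=R_kf$ if $u=Rf$, and use $\cF_k(u_k)=\langle f,u_k\rangle-\|u_k\|^2$. The range of $R$ is a form core, so a diagonal argument covers all $u$.
\end{proof}

\subsection{RCs and fractional RCs}

Throughout, $1\le r<n$. We write $C^1_b$ for bounded $C^1$ functions with bounded gradient.

\begin{definition}[Effective dynamics]
An \emph{$r$-dimensional RC} is a smooth map $\xi:\R^n\to\R^r$ with components in $H^1$. Let $H_\xi$ be the closure in $H^1$ of $\{g\circ\xi:g\in C_b^1(\R^r)\}$. The \emph{effective dynamics} $R_\xi$ is the model whose form $\cE_\xi$ equals $\cE$ on $H_\xi$ and $\infty$ elsewhere. The closure of the set of these models is denoted by $\cG_r$.
\end{definition}

For $u=g\circ\xi$ we have $\cE(u)=\int\nabla g\cdot a_\xi\nabla g\,d(\xi_*\mu)$, where $a_\xi(z)=\E_\mu[\nabla\xi\nabla\xi^\top\mid\xi=z]$. So $\cE_\xi$ is the Dirichlet form of the effective diffusion of \cite{LL,ZHS}, lifted to $\R^n$. Under \eqref{eq:trace}, its kernel has the form
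\[
p_\xi^t(x,y)=\tilde p^{\,t}\big(\xi(x),\xi(y)\big)\,\pi(y).
\]
A bound on $\|p^t-p_\xi^t\|_{\mathbb K}$ therefore implies both lumpability and decomposability in the sense of \cite{BMKS}.

\begin{definition}[Fractional RC]
For $s\ge0$, let $\cQ_s$ be the set of measurable fields $Q$ of symmetric $n\times n$ matrices with
\[
0\preceq Q(x)\preceq I,\qquad \tr Q(x)\le s\qquad\text{a.e.}
\]
The model $R_Q$ of $Q\in\cQ_s$ has the form
\[
\cE_Q(u)=\inf\big\{\|g\|^2:\ g\in L^2(\R^n;\R^n),\ \nabla u=Q^{1/2}g\big\}.
\]
\end{definition}

If $Q$ is invertible, then $\cE_Q(u)=\int\nabla u\cdot Q^{-1}\nabla u\,d\mu$. This is the form of the $\mu$-reversible diffusion with tensor $Q^{-1}$. Directions in $\ker Q$ are infinitely fast. The set $\cQ_s$ is convex and weak-$*$ compact in $L^\infty$.

For an RC, let $Q_\xi\in\cQ_r$ be the orthogonal projection onto the row space of $\nabla\xi$. Every $u\in H_\xi$ satisfies $Q_\xi\nabla u=\nabla u$ a.e. Hence
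\begin{equation}\label{eq:dominate}
\cE_\xi\ge\cE_{Q_\xi}.
\end{equation}

\begin{lemma}\label{lem:dual}
For $Q\in\cQ_s$, $f\in L^2$ and $\alpha>0$,
\begin{equation}\label{eq:dual}
\langle f,R_Q(\alpha)f\rangle=\inf_{J\in C_c^\infty(\R^n;\R^n)}\Big\{\int J\cdot QJ\,d\mu+\frac1\alpha\|f+\dv_\mu J\|^2\Big\}.
\end{equation}
In particular, the left side is concave and weak-$*$ upper semicontinuous in $Q$.
\end{lemma}
\begin{proof}
The right side is the squared $L^2$ distance of $(0,\alpha^{-1/2}f)$ from the subspace of pairs $(Q^{1/2}J,\alpha^{-1/2}\dv_\mu J)$. The orthogonal complement of this subspace consists of the pairs $(g,\alpha^{1/2}u)$ with $\nabla u=Q^{1/2}g$. So the squared distance is the maximum of $2\langle f,u\rangle-\alpha\|u\|^2-\|g\|^2$ over these pairs, which is \eqref{eq:primal}.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
For every potential as above and all $1\le r<n$, the following hold.
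\begin{enumerate}
\item[(a)] For every $R\in\cG_r$ there is $Q\in\cQ_r$ with $R\preceq R_Q$.
\item[(b)] If $r\ge4$, then $R_Q\in\cG_r$ for every $Q\in\cQ_{r-1}$.
\item[(c)] If $r\ge4$ and $c\ge1$, the model $c\,\cE$ belongs to $\cG_r$ if and only if $c\ge\dfrac{n-1}{r-1}$.
\item[(d)] The conclusion of (b) is false for $r=2$ and for $r=3$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $R_{\xi_k}\to R$. Along a subsequence, $Q_{\xi_k}$ converges weakly-$*$ to some $Q\in\cQ_r$. By \eqref{eq:dominate} and Lemma~\ref{lem:dual}, $\langle f,Rf\rangle\le\limsup_k\langle f,R_{Q_{\xi_k}}f\rangle\le\langle f,R_Qf\rangle$.
\end{proof}

Part (b) and the sufficiency in (c) are proved in Section~\ref{sec:construction}. The remaining claims are proved in Section~\ref{sec:examples}.

\begin{remark}
Neither trace bound can be improved independently of $n$. By (c), a field $Q=qI$ is realized only if $\tr Q\le(r-1)\frac n{n-1}$. In (a), take $\xi=(\arctan x_1,\dots,\arctan x_r)$. Then $R_\xi\preceq R_Q$ gives $\cE_Q(\xi_i)=\cE(\xi_i)$. This forces $Qe_i=e_i$ for $i\le r$, so $\tr Q\ge r$.
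\end{remark}

Part (c) and Lemma~\ref{lem:conv}(i) immediately give the following.

\begin{corollary}[Universality of four coordinates]\label{cor:four}
Let $n>4$ and assume \eqref{eq:trace}. For all $\varepsilon,\tau>0$ there is an RC $\xi:\R^n\to\R^4$ with
\[
\sup_{t\ge\tau}\big\|p^t-p_\xi^{\,3t/(n-1)}\big\|_{\mathbb K}\le\varepsilon .
\]
\end{corollary}

\section{A convex variational principle for optimal RCs}\label{sec:var}

\subsection{A loss function for the long-term dynamics}

The lumpability loss of \cite{BMKS} has infimum zero over continuous coordinates, already for $r=1$. Indeed, the $L^1$-valued map $x\mapsto p^\tau(x,\cdot)$ is almost constant on each of finitely many disjoint compact sets of almost full total measure, and one smooth function can label these sets. A related observation is made in \cite{KM}. We therefore score the effective diffusion itself.

\begin{definition}[Score]
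Fix finitely or countably many observables $f_i\in L^2$ and rates $\alpha_i>0$ with $\sum_i\|f_i\|^2/\alpha_i<\infty$. The \emph{score} of a model is the discounted autocorrelation that it retains,
\[
S(R)=\sum_i\langle f_i,R(\alpha_i)f_i\rangle=\sum_i\int_0^\infty e^{-\alpha_it}\langle f_i,P^tf_i\rangle\,dt .
\]
The \emph{loss} of an RC is $\mathcal L(\xi)=S(R_\full)-S(R_\xi)\ge0$.
\end{definition}

For a suitable choice of observables, this loss gives a long-term guarantee of the kind sought in \cite{BMKS}.

\begin{proposition}\label{prop:loss}
Assume \eqref{eq:trace}, and take $\alpha_i=\lambda_i$ and $f_i=(\lambda_ie^{-\lambda_i\tau})^{1/2}\varphi_i$ for $i\ge1$. Then every RC satisfies
\[
\sup_{t\ge\tau}\|p^t-p^t_\xi\|_{\mathbb K}^2\le48\,\mathcal L(\xi).
\]
\end{proposition}
\begin{proof}
Let $m_i$ be the spectral measure of $\varphi_i$ with respect to the relaxation rate $\omega$ of the effective dynamics. The mass orthogonal to $H_\xi$ is placed at $\omega=\infty$. Put $s=\lambda_i/\omega$. Then $\mathcal L(\xi)=\sum_ie^{-\lambda_i\tau}\delta_i$, where
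\[
\delta_i=\int\Big(\frac12-\frac s{1+s}\Big)dm_i=\frac14\int(1-s)\,dm_i+\frac14\int\frac{(1-s)^2}{1+s}\,dm_i .
\]
Letting $\alpha\to0$ in $R_\xi(\alpha)\preceq R_\full(\alpha)$ shows $\int s\,dm_i\le1$. So both terms on the right are nonnegative. For $x>0$ we have
\[
e^{-x}-e^{-x/s}\le xe^{-x}(1-s)+6\,\frac{(1-s)^2}{1+s}.
\]
For $s<\frac12$ the last term alone exceeds $1$. For $s\ge\frac12$, convexity bounds the left side by $xe^{-x}(1/s-1)$, and $1/s-1=(1-s)+(1-s)^2/s$. Taking $x=\lambda_it$ and integrating gives $\langle\varphi_i,(e^{tL}-P_\xi^t)\varphi_i\rangle\le24\,\delta_i$. Since $\tr P_\xi^{2t}\le\tr e^{2tL}$,
\[
\|e^{tL}-P_\xi^t\|_{\mathrm{HS}}^2\le2\tr\big(e^{tL}(e^{tL}-P_\xi^t)\big)\le48\sum_ie^{-\lambda_it}\delta_i.\qedhere
\]
\end{proof}

\subsection{The convex problem and its dual}

By Lemma~\ref{lem:dual}, the map $Q\mapsto S(R_Q)$ is concave and upper semicontinuous on the compact convex set $\cQ_r$. We define
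\[
T_r=\max_{Q\in\cQ_r}S(R_Q).
\]

\begin{theorem}\label{thm:convex}
For $4\le r<n$, the supremum of the score over all $r$-dimensional RCs satisfies
\begin{equation}\label{eq:sandwich}
\Big(1-\frac1r\Big)T_r\ \le\ T_{r-1}\ \le\ \sup_\xi S(R_\xi)\ \le\ T_r .
\end{equation}
Moreover, for every $r\ge1$,
\begin{equation}\label{eq:thomson}
T_r=\inf_J\Big\{\int\sum_{j\le r}\sigma_j\big(J(x)\big)^2\,d\mu(x)+\sum_i\frac1{\alpha_i}\|f_i+\dv_\mu J_i\|^2\Big\}.
\end{equation}
Here $J$ is the matrix with rows $J_i\in C_c^\infty(\R^n;\R^n)$, only finitely many of them nonzero, and $\sigma_1\ge\sigma_2\ge\dots$ are its singular values.
\end{theorem}
\begin{proof}
The last inequality in \eqref{eq:sandwich} follows from \eqref{eq:dominate}. The score is continuous on models, because $R(\alpha)=R(I+(\alpha-1)R)^{-1}$ and the series is dominated. So the middle inequality follows from Theorem~\ref{thm:main}(b). The first follows from concavity and $S\ge0$, since $(1-1/r)\cQ_r\subset\cQ_{r-1}$.

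By \eqref{eq:dual}, $S(R_Q)$ is the infimum over $J$ of
\[
\int\tr(JQJ^\top)\,d\mu+\sum_i\alpha_i^{-1}\|f_i+\dv_\mu J_i\|^2 .
\]
This expression is convex in $J$, and affine and weak-$*$ continuous in $Q$. By the minimax theorem \cite{Fan} we may maximize over $Q$ first. The pointwise maximum of $\tr(JQJ^\top)$ is the sum of the $r$ largest eigenvalues of $J^\top J$.
\end{proof}

\begin{remark}
Any trial currents $J$ in \eqref{eq:thomson} bound the score of \emph{all} $r$-dimensional RCs from above. Any $Q\in\cQ_{r-1}$, together with trial functions in \eqref{eq:primal}, bounds the optimal score from below. Both certificates are equilibrium averages of pointwise quantities. They involve no transition densities and no integrals over level sets. Also, the last two inequalities of \eqref{eq:sandwich} hold for any criterion that is continuous and nondecreasing in $R$, such as the sum of the $m$ longest relaxation times.
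\end{remark}

\section{Construction of the RCs}\label{sec:construction}

In this section $4\le r<n$. We first write the identity matrix as an average of matrices of low rank with prescribed second moments. We then realize this average as a fine layered structure in space. Finally, we join the layers into one map to $\R^r$.

\subsection{Thinning trees}

\begin{definition}
A \emph{thinning tree} is a finite binary tree whose nodes carry vectors $Y\in[0,\infty)^n$. The root carries $(1,\dots,1)$. Each inner node has an index $i$ and a number $\theta\in(0,1)$. Its first child is taken with probability $\theta$ and has $Y_i$ replaced by $Y_i/\theta$. Its second child has $Y_i$ replaced by $0$. All other entries are unchanged.

Expectations refer to the random leaf. A leaf is \emph{good} if it has at most $r$ nonzero entries, and \emph{bad} otherwise. The largest entry in the tree is denoted by $M$.

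A vector $d\in[1,\infty)^n$ is \emph{attainable} if for every $\varepsilon>0$ there is a tree with
\begin{equation}\label{eq:attain}
\E Y_i^2=d_i\quad(1\le i\le n),\qquad M^2\,\Prob(\text{bad})\le\varepsilon .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:tree}
Let $q\in(0,1]^n$. Suppose that $\sum_iq_i\le r-1$, or that $q_i=\frac{r-1}{n-1}$ for all $i$. Then every $d$ with $d_i>1/q_i$ for all $i$ is attainable.
\end{lemma}

The proof is in Appendix~\ref{app:tree}.

\subsection{Layered structures}

\begin{lemma}\label{lem:laminate}
Fix a thinning tree and a bounded open set $\Omega$, and let $D=\diag(\E Y_i^2)$. There are Lipschitz maps $w_k:\Omega\to\R^n$, matrix fields $Z_k$, and for each $k$ disjoint open sets $\Omega_k^\ell\subset\Omega$ indexed by the leaves, such that:
\begin{enumerate}
\item[(i)] $w_k(x)=x$ near $\partial\Omega$, $w_k\to x$ uniformly, and $|\nabla w_k|+|Z_k|\le C(n)M$.
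\item[(ii)] The rows of $Z_k$ are divergence free for Lebesgue measure, and $Z_k\to D$ weakly-$*$.
\item[(iii)] The indicator of $\Omega_k^\ell$ converges weakly-$*$ to $\Prob(\ell)$.
\item[(iv)] On $\Omega_k^\ell$ we have $\nabla w_k=\diag Y(\ell)$. There, $Z_k$ is diagonal, and its $i$th entry equals $Y_i(\ell)$ whenever $Y_i(\ell)>0$.
\end{enumerate}
In particular, $\nabla w_k\nabla w_k^\top\to D$ weakly-$*$.
\end{lemma}
\begin{proof}
Attach a second vector $Z(\nu)$ to each node $\nu$. If $Y_j(\nu)>0$, set $Z_j(\nu)=\E[Y_j^2\mid\nu]/Y_j(\nu)$. Otherwise copy $Z_j$ from the parent. Since $Y$ is a martingale, $0\le Z_j\le M$. At the root, $\diag Z=D$. At a leaf, $Z_j=Y_j$ whenever $Y_j>0$.

Let $\nu$ have index $i$, probability $\theta$ and children $\nu',\nu''$. Write $\Delta Y=Y(\nu')-Y(\nu'')$, and define $\Delta Z$ likewise. Directly from the definitions, $\Delta Y_j=0$ for $j\ne i$, $\Delta Z_i=0$, and both $Y(\nu)$ and $Z(\nu)$ are the averages over the children with weights $\theta,1-\theta$.

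We start from $w(x)=x$ and $Z(x)=D$ and descend the tree. Suppose that $\nabla w=\diag Y(\nu)$ and $Z=\diag Z(\nu)$ on an open set $\Omega^\nu$. Let $H$ be a $1$-periodic Lipschitz function with slope $1-\theta$ on $(0,\theta)$ and slope $-\theta$ on $(\theta,1)$. Put $s(x)=\chi(x)H(mx_i)/m$, where $\chi\in C_c^\infty(\Omega^\nu;[0,1])$. Add $s\,\Delta Y_i\,e_i$ to $w$. For $j\ne i$, add the divergence-free field
\[
\Delta Z_j\,(\partial_is\;e_j-\partial_js\;e_i)
\]
to the $j$th row of $Z$.

In the interior of $\{\chi=1\}$, the pair $(\nabla w,Z)$ now takes the values of the two children on alternating open layers. These layers form $\Omega^{\nu'}$ and $\Omega^{\nu''}$. Elsewhere in $\Omega^\nu$, the pair is within $O(1/m)$ of the segment between these values. As $m\to\infty$, the change of $w$ tends to zero uniformly, the change of $Z$ tends to zero weakly-$*$, and the layers equidistribute with proportions $\theta$ and $1-\theta$. At each of the finitely many nodes in turn, take $\chi=1$ on almost all of $\Omega^\nu$, and then take $m$ large. This gives the sequence.
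\end{proof}

\subsection{Gluing}

The next lemma is the only place where $r\ge4$ is needed. Its proof is in Appendix~\ref{app:glue}.

\begin{lemma}\label{lem:glue}
Let $F:\R^n\to\R^n$ be Lipschitz with compact support. Let $\Omega_1,\dots,\Omega_N$ be disjoint bounded open sets, on each of which $F$ is affine of rank at most $r$. Let $K\subset\bigcup_j\Omega_j$ be compact, and let $\eta>0$. Then there are an $r$-dimensional RC $\xi$ and a map $G$ with components in $H_\xi$ such that $\ker\nabla\xi=\ker\nabla F$ on $K$ and
\[
\|G-F\|\le\eta,\qquad\|\nabla G-\nabla F\|^2\le C(n)\int_{\R^n\setminus K}|\nabla F|^2\,d\mu+\eta .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}(b) and of sufficiency in (c)}

\emph{Step 1: reduction.} Suppose that $Q_k\to Q$ a.e.\ and that $\limsup_k\cE_{Q_k}(u)\le\cE_Q(u)$ for every $u$. Then $R_{Q_k}\to R_Q$, by \eqref{eq:primal}, Lemma~\ref{lem:dual} and compactness. Since $\cG_r$ is closed, we may replace $Q\in\cQ_{r-1}$ by $(1-2\delta)Q+\frac\delta nI$. This field is uniformly positive definite and belongs to $(1-\delta)\cQ_{r-1}$. We may then replace it by its averages over the cubes of a fine grid, by dominated convergence. In (c) we may likewise assume $c>\frac{n-1}{r-1}$, and we take $Q=I/c$.

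By Lemma~\ref{lem:tree}, it remains to treat the following case: $D=Q^{-1}$ is bounded, and on each cube of a grid it is constant with an attainable vector of eigenvalues.

\emph{Step 2: the RCs.} Fix $\varepsilon>0$. Choose a cube $B$ centred at the origin and made of grid cubes, with $\mu(\R^n\setminus B)\le\varepsilon$. These cubes exhaust $\R^n$ as $\varepsilon\to0$. On each grid cube in $B$, choose a tree satisfying \eqref{eq:attain} and apply Lemma~\ref{lem:laminate} in an eigenbasis of $D$. This defines $w_k$ and $Z_k$ on $B$. Extend $w_k$ outside $B$ as $x$ times a cutoff function, so that $|\nabla w_k|\le C(n)$ there.

Let $K_k$ be a compact subset of the union of the sets $\Omega_k^\ell$ with $\ell$ good, omitting only measure $o(1)$ of this union. It meets finitely many components of these sets, and on each of them $w_k$ is affine of rank at most $r$. By \eqref{eq:attain} and Lemma~\ref{lem:laminate},
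\begin{equation}\label{eq:bad}
\limsup_k\int_{\R^n\setminus K_k}\big(|\nabla w_k|^2+\one_B|Z_k|^2\big)\,d\mu\le C(n)\,\varepsilon .
\end{equation}
Lemma~\ref{lem:glue} gives RCs $\xi_k$ and maps $G_k$ with components in $H_{\xi_k}$ such that
\begin{equation}\label{eq:G}
\|G_k-w_k\|\to0,\qquad\limsup_k\|\nabla G_k-\nabla w_k\|^2\le C(n)\,\varepsilon .
\end{equation}
By the statement on kernels and Lemma~\ref{lem:laminate}(iv),
\begin{equation}\label{eq:QZ}
Q_{\xi_k}Z_k^\top=\nabla w_k^\top\qquad\text{on }K_k .
\end{equation}
Along a subsequence, $R_{\xi_k}\to R^\varepsilon\in\cG_r$. Along a sequence $\varepsilon\to0$, $R^\varepsilon\to R\in\cG_r$. We show that $\langle f,Rf\rangle=\langle f,R_Qf\rangle$ for every $f\in L^2$.

\emph{Step 3: lower bound.} Let $u\in C_c^\infty$. Then $u\circ G_k\in H_{\xi_k}$, and its gradient is $\nabla G_k^\top\nabla u(G_k)$. On $B$, we know that $G_k\to x$ in $L^2$, that $\nabla w_k$ is bounded uniformly in $k$, and that $\nabla w_k\nabla w_k^\top\to D$ weakly-$*$. With \eqref{eq:G} and $\mu(\R^n\setminus B)\le\varepsilon$, this gives
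\[
\limsup_k\|u\circ G_k-u\|\le C\sqrt\varepsilon,\qquad
\limsup_k\cE(u\circ G_k)^{1/2}\le\cE_Q(u)^{1/2}+C\sqrt\varepsilon ,
\]
where $C$ depends only on $u$ and $n$. Insert $u\circ G_k$ into \eqref{eq:primal}, and let $k\to\infty$ and then $\varepsilon\to0$. We obtain
\[
\langle f,Rf\rangle\ge2\langle f,u\rangle-\|u\|^2-\cE_Q(u).
\]
Since $D$ is bounded and $C_c^\infty$ is dense in $H^1$, it follows that $\langle f,Rf\rangle\ge\langle f,R_Qf\rangle$.

\emph{Step 4: upper bound.} Put $u_k=R_{\xi_k}f$, $u^\varepsilon=R^\varepsilon f$ and $u=Rf$. Their $H^1$ norms are at most $\|f\|$. So $u_k\to u^\varepsilon$ and $u^\varepsilon\to u$, strongly in $L^2$ and weakly in $H^1$.

Let $\phi$ be a smooth vector field with compact support in the union of the open grid cubes. For small $\varepsilon$, its support lies in $B$. Since $Q_{\xi_k}\nabla u_k=\nabla u_k$,
\[
\cE(u_k)\ge2\int Z_k^\top\phi\cdot\nabla u_k\,d\mu-\int|Q_{\xi_k}Z_k^\top\phi|^2\,d\mu .
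\]
By \eqref{eq:bad} and \eqref{eq:QZ}, the upper limit of the last integral is at most $\int\phi\cdot D\phi\,d\mu+C(n)\|\phi\|_\infty^2\varepsilon$. The rows $Z_{k,j}$ are divergence free, so the first integral equals
\[
-\sum_j\int u_k\,Z_{k,j}\cdot\nabla(\phi_j\pi)\,dx .
\]
Here $u_k$ converges strongly and $Z_k$ weakly-$*$. After integrating by parts again, the limit is $\int D\phi\cdot\nabla u^\varepsilon\,d\mu$. We insert these bounds into $\langle f,R_{\xi_k}f\rangle=2\langle f,u_k\rangle-\|u_k\|^2-\cE(u_k)$ and take both limits:
\[
\langle f,Rf\rangle\le2\langle f,u\rangle-\|u\|^2-\int\big(2D\phi\cdot\nabla u-\phi\cdot D\phi\big)\,d\mu .
\]
As $\phi\to\nabla u$ in $L^2$, the integral tends to $\cE_Q(u)$. By \eqref{eq:primal}, $\langle f,Rf\rangle\le\langle f,R_Qf\rangle$. Thus $R_Q=R\in\cG_r$. \qed

\section{Examples and obstructions}\label{sec:examples}

\subsection{The Ornstein--Uhlenbeck process}

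Let $V=|x|^2/2$, and take $f_i=x_i$ and $\alpha_i=1$ for $i\le n$. The field $Q=qI$ has score $nq/(1+q)$. The constant currents $J_i=\frac n{n+r}e_i$, cut off far away, give the value $nr/(n+r)$ in \eqref{eq:thomson}. So $q=r/n$ is optimal and $T_r=nr/(n+r)$. With Theorem~\ref{thm:main}(c), we find for $4\le r<n$
\[
\frac{n(r-1)}{n+r-2}\le\sup_\xi S(R_\xi)\le\frac{nr}{n+r}.
\]
Every linear RC of rank $r$ has score $r/2$, which is strictly below the lower bound. Linear RCs are thus not optimal even for linear observables of a linear system.

\subsection{The least acceleration: necessity in Theorem~\ref{thm:main}(c)}

Suppose that $R_{\xi_k}$ converges to the model $c\,\cE$. The coordinate functions lie in $H^1$, because $\mu$ satisfies a Poincar\'e inequality. By Lemma~\ref{lem:conv}(ii), there are maps $G_k\to x$ in $L^2$ with $\rank\nabla G_k\le r$ a.e.\ and $\|\nabla G_k\|^2\to cn$.

Put $e(A)=(\tr A)^2-\tr(A^2)$. A matrix of rank at most $r$ has at most $r$ nonzero complex eigenvalues $z_j$, and $\sum_j|z_j|^2\le|A|^2$ by Schur's inequality. Hence
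\[
e(A)=\sum_{i\ne j}z_iz_j\le(r-1)|A|^2 .
\]
The function $e$ is a sum of $2\times2$ minors, and $G_k\to x$ weakly in $H^1_{\mathrm{loc}}$. Therefore $e(\nabla G_k)\to e(I)=n(n-1)$ in distributions. For $\chi\in C_c^\infty(\R^n;[0,1])$, we conclude that
\[
(r-1)\,cn\ge\lim_k\int\chi\,e(\nabla G_k)\,d\mu=n(n-1)\int\chi\,d\mu .
\]
Letting $\chi\uparrow1$ gives $c\ge(n-1)/(r-1)$. \qed

\subsection{Two coordinates: Theorem~\ref{thm:main}(d) for $r=2$}

Take $Q=I/n\in\cQ_1$, and suppose that $R_Q\in\cG_2$. By Lemma~\ref{lem:conv}(ii), there are $C^1$ maps $G_k=g_k\circ\xi_k$, with $\xi_k$ valued in $\R^2$, that are bounded in $H^1$ and converge to $x$ in $L^2$.

Embed the complete graph on five vertices in $\R^n$ with straight edges. By Fubini's theorem and Fatou's lemma, there is a translate $\Gamma$ of this graph on which a subsequence is bounded in $H^1(\Gamma)$ and converges to $x$ in $L^2(\Gamma)$. The convergence on $\Gamma$ is then uniform. By the van Kampen--Flores theorem \cite[Section~5.1]{Matousek}, every continuous map $\Gamma\to\R^2$ identifies two points on disjoint edges. So each $G_k$ identifies two such points. This is a contradiction, since disjoint edges have positive distance. \qed

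\subsection{Three coordinates: Theorem~\ref{thm:main}(d) for $r=3$}

Let $\cM\subset\R^4\subset\R^n$ be a smoothly embedded projective plane. Let $F\in C_c^\infty(\R^n;\R^n)$ equal the nearest point projection onto $\cM$ in a tubular neighbourhood $O$. Take $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ near $\cM$, and form the weights $c_v$ of \eqref{eq:weights} on a fine mesh. Put $U=F(\sum_vc_v\,v)\in H^1$.

Near $\cM$ we have $U=F$. Where $\chi>0$, the map $U$ takes values in $\cM$. Where $\chi=0$, the map $\sum_vc_v\,v$ takes values in the $2$-skeleton of the mesh. So $\rank\nabla U\le2$ a.e. The projection $Q$ onto the row space of $\nabla U$ therefore lies in $\cQ_2$, and $\cE_Q(U_i)=\cE(U_i)$.

Suppose that $R_Q\in\cG_3$. By Lemma~\ref{lem:conv}(ii), there are $C^1$ maps $g_k\circ\xi_k$, with $\xi_k$ valued in $\R^3$, that converge to $U$ in $L^2$ and whose energies converge to that of $U$. They thus converge strongly in $H^1$. By Fubini's theorem, we can restrict a subsequence to a small translate of $\cM$. Identifying this translate with $\cM$, we obtain
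\[
G_k=g_k\circ\xi_k\to\iota\quad\text{in }H^1(\cM;\R^n),
\]
where $\iota$ is a diffeomorphism of $\cM$. Two modifications preserve this convergence. First, we replace $\xi_k$ by a generic piecewise linear map on a sufficiently fine triangulation of $\cM$. Second, we compose $g_k$ with the projection onto a fixed large ball.

The mod~$2$ cycle $(\xi_k)_\#[\cM]$ bounds a polyhedral region in $\R^3$. The oriented boundary of this region is an integral cycle, and it is a sum of the image triangles with signs. Its image under $g_k$ is an integral cycle
\[
C_k=\sum_\Delta\pm\,(G_k)_\#[\Delta],\qquad C_k\equiv(G_k)_\#[\cM]\pmod2 .
\]
The mass of $C_k$ in a Borel set $A$ is at most $\int_{G_k^{-1}(A)}|\nabla G_k|^2$. These integrands are uniformly integrable. So the masses are bounded, and the mass outside any neighbourhood of $\cM$ tends to zero.

By the Federer--Fleming compactness theorem \cite[4.2.17]{Federer}, a subsequence converges in the integral flat norm to an integral cycle supported in $\cM$. By the constancy theorem \cite[4.1.31]{Federer}, this cycle is locally a constant multiple of $\cM$. It vanishes, because $\cM$ is connected and non-orientable. Thus $(G_k)_\#[\cM]\to0$ in the flat norm mod~$2$.

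On the other hand, the linear homotopy from $G_k$ to $\iota$ sweeps out a volume of at most $\int_\cM|G_k-\iota|(|\nabla G_k|+|\nabla\iota|)^2$, which tends to zero. So the same chains converge to $[\cM]$. This is a nonzero flat chain mod~$2$, since its mass is the area of $\cM$ \cite[4.2.26]{Federer}. We have reached a contradiction. \qed

\section{Discussion and outlook}\label{sec:discussion}

From four coordinates on, integrability and topology together cost at most one dimension. Up to that dimension, the kinetic accuracy available to an RC is decided by a pointwise budget $\tr Q(x)\le r$, and the best use of this budget is a convex problem. Corollary~\ref{cor:four} also bears on the validation of reduced models. Agreement with the full dynamics up to a fitted time scale is always achievable, so by itself it is no evidence of a low-dimensional mechanism.

The results have three limitations. First, they concern limits and suprema. The RCs that we construct oscillate rapidly and need not be submersions, and we give no bound on their derivatives or on the cost of representing them. Second, the characterization is exact for constant isotropic tensors, but leaves a gap of one dimension in general. Closing it amounts to a degenerate anisotropic polycrystal problem. Third, for $r\le3$ the convex problem still bounds the optimal score from above, but we do not determine the optimal score in these dimensions.

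\appendix

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

\emph{Step 1: priority sampling \cite{DLT}.} Let $m>k\ge1$ and $a\in(0,\infty)^m$. Give index $i$ the priority $\rho_i=a_i/U_i$, where the $U_i$ are independent and uniform on $(0,1)$. Let $\kappa$ be the $(k+1)$th largest priority. Let $\kappa_i\ge\kappa$ be the $k$th largest among the indices $j\ne i$. Define
\[
Y_i^*=\max(1,\kappa/a_i)\,\one\{\rho_i>\kappa\}.
\]
Almost surely, $\rho_i>\kappa$ is equivalent to $\rho_i>\kappa_i$, and in that case $\kappa=\kappa_i$. Since $\kappa_i$ is independent of $\rho_i$,
\begin{equation}\label{eq:moments}
\E Y_i^*=1,\qquad a_i^2\,\E(Y_i^*)^2=a_i\,\E\max(a_i,\kappa_i)=a_i^2+\E[\rho_i^2;\ \rho_i\le\kappa].
\end{equation}
From now on $k\ge2$. Apply the first identity to the indices $j\ne i$ with sample size $k-1$, multiply by $a_j$, and sum. This gives
\begin{equation}\label{eq:identity}
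\sum_{j\ne i}a_j=(k-1)\,\E\kappa_i+\sum_{j\ne i}\E(a_j-\kappa_i)_+ .
\end{equation}
For equal weights, the last sum vanishes, and $\E(Y_i^*)^2=(m-1)/(k-1)$. By comparison with this case and dominated convergence, $\E(Y_i^*)^2$ is finite and continuous in $a$.

\emph{Step 2: Szegedy's bound \cite{Szegedy}.} Define $t_*>0$ by $\sum_i\min(1,a_i/t_*)=k-1$. We claim that
\begin{equation}\label{eq:szegedy}
\sum_ia_i^2\big(\E(Y_i^*)^2-1\big)\le\sum_ia_i(t_*-a_i)_+ .
\end{equation}
We include a short proof. Scale so that $t_*=1$. By \eqref{eq:moments}, the left side is the expected sum of the squares of the $m-k$ smallest priorities. Fewer than $k-1$ weights exceed $1$. Deleting such a weight and lowering $k$ by one does not decrease the left side, and changes neither $t_*$ nor the right side. So we may assume that $a_i\le1$ and $\sum_ia_i=k-1$. We must show that $W:=\sum_ia_i\E\max(a_i,\kappa_i)\le k-1$.

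Since $(a_j-\kappa_j)_+=(a_j-\kappa)_+$, we have $W=\sum_ia_i\E\kappa_i+\sum_ja_j\E(a_j-\kappa)_+$. Using \eqref{eq:identity} and $(k-1)a_j\le\sum_ia_i$, we get
\[
(k-1)W\le(k-1)^2-\sum_ja_j^2+\sum_j\Big[a_j\E(a_j-\kappa)_++\sum_{i\ne j}a_i\int_0^{a_j}\Prob(\kappa\le t<\kappa_i)\,dt\Big].
\]
Let $p_i(t)$ be the probability that exactly $k$ priorities other than $\rho_i$ exceed $t$. Then $\Prob(\kappa\le t<\kappa_i)\le\one\{t\ge a_i\}\,p_i(t)$, while $\kappa$ has the density $t^{-2}\sum_ia_i\one\{t\ge a_i\}\,p_i(t)$. So the $j$th bracket is at most
\[
\E\big[a_j(a_j-\kappa)+\kappa^2;\ \kappa<a_j\big]\le a_j^2 .
\]
This proves \eqref{eq:szegedy}.

\emph{Step 3: choice of the weights.} Take $m=n$ and $k=r$. We find weights with $\E(Y_i^*)^2<d_i$ for all $i$. If $q_i=\frac{r-1}{n-1}$, equal weights do this.

Suppose now that $\sum_iq_i\le r-1$. For any weights, put $\bar a_i=\max(a_i,t_*)$. Then
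\[
\sum_iq_i\bar a_i^2\le(r-1)t_*^2+\sum_i(\bar a_i^2-t_*^2)=\sum_ia_i\bar a_i .
\]
Together with \eqref{eq:szegedy}, this gives
\[
\sum_ia_i^2\,\E(Y_i^*)^2\le\sum_ia_i\bar a_i\le\sum_i(2a_i\bar a_i-q_i\bar a_i^2)\le\sum_i\frac{a_i^2}{q_i}.
\]
For $p$ in the simplex $\{p_i\ge\delta,\ \sum_ip_i=1\}$, use the weights $a_i=\sqrt{p_i}$ and put $z_i(p)=\E(Y_i^*)^2-1/q_i$. The map $z$ is continuous, and we have shown that $p\cdot z(p)\le0$.

By Brouwer's theorem, some $p^*$ equals the nearest point of the simplex to $p^*+z(p^*)$. Then $p\cdot z(p^*)\le p^*\cdot z(p^*)\le0$ for every $p$ in the simplex. Take for $p$ the $i$th vertex and use $z_j\ge-1/q_j$. This gives $z_i(p^*)\le C(q)\,\delta$ for all $i$, which suffices when $\delta$ is small.

\emph{Step 4: the tree.} Fix these weights and $\gamma\in(1,2)$, and put $t_l=\gamma^l\min_ia_i$. Start from $Y=(1,\dots,1)$. In each of the rounds $l=1,\dots,N$, go through the indices in order. If $Y_i>0$ and $t_l>a_i$, replace $Y_i$ by $(t_l/a_i)\one\{\rho_i>t_l\}$. Stop as soon as only $r$ entries are nonzero.

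Given the past, such a replacement keeps the entry with probability $\theta=\max(a_i,t_{l-1})/t_l$, and then divides it by $\theta$. So the procedure is a thinning tree, with $M\le\gamma^N$. It ends in a bad leaf only if $\kappa>t_N$. Since $\Prob(\kappa>t)\le C(a)\,t^{-r-1}$, we have $M^2\Prob(\text{bad})\to0$ as $N\to\infty$.

Round $l$ is entered only if $\kappa>t_{l-1}$. So all entries are at most $2\kappa/\min_ia_i$, which is square integrable. As $N\to\infty$ and then $\gamma\to1$, the final vector converges almost surely to $Y^*$. Hence we can fix $\gamma$ so that $\E Y_i^2<d_i$ for all $i$ and all large $N$.

Finally, append to every leaf one further step for each index $i$, with $\theta=\E Y_i^2/d_i\in[1/d_i,1)$. The second moments become exactly $d_i$. The probability of a bad leaf does not increase, and $M$ grows by a factor of at most $\max_id_i$. This gives \eqref{eq:attain} for large $N$. \qed

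\section{Proof of Lemma~\ref{lem:glue}}\label{app:glue}

We collapse the region between the sets $\Omega_j$ onto a two-dimensional complex, and place this complex at random in $\R^r$. Its overlaps with the rest of the image then have capacity zero.

The definition of $H_\xi$ makes sense for any $\xi\in H^1(\R^n;\R^r)$. The space $H_\xi$ contains the constants and the components of $\xi$. It also contains $\Phi(u_1,\dots,u_m)$ whenever $u_1,\dots,u_m\in H_\xi$ and $\Phi$ is Lipschitz. To see this, mollify $\Phi$ and approximate each $u_i$ by functions $g\circ\xi$. The compositions are bounded in $H^1$ and converge in $L^2$, and $H_\xi$ is weakly closed.

\emph{Step 1: a partition of unity with three active terms.} Take the standard triangulation of $\R^n$ into congruent simplices with vertices $v\in h\mathbb Z^n$. Let $\beta_v$ be its hat functions, and let $\beta_{(1)}\ge\beta_{(2)}\ge\dots$ be their values at a point in decreasing order. For $\chi\in C_c^\infty(\R^n;[0,1])$, define
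\begin{equation}\label{eq:weights}
b_v=\frac{(\beta_v-\beta_{(4)})_+}{\sum_u(\beta_u-\beta_{(4)})_+},\qquad c_v=\chi\beta_v+(1-\chi)\,b_v .
\end{equation}
Almost everywhere, both families are nonnegative and sum to $1$, and at most three $b_v$ are nonzero.

In a simplex $\Delta$, let $A_\Delta$ be the union of the affine subspaces on which four barycentric coordinates agree. These have codimension $3$. The denominator in \eqref{eq:weights} is at least $\beta_{(1)}-\beta_{(4)}\ge\dist(x,A_\Delta)/(C(n)h)$. So $|\nabla b_v|\le C(n)/\dist(x,A_\Delta)$, which is square integrable. It follows that $b_v,c_v\in H^1_{\mathrm{loc}}$. Once $h$ is small depending on $\chi$,
\begin{equation}\label{eq:cv}
\int_\Delta|\nabla c_v|^2\,dx\le C(n)\,h^{-2}|\Delta| .
\end{equation}

\emph{Step 2: the approximation.} Choose $\chi$ with support in $\bigcup_j\Omega_j$ and equal to $1$ near $K$. Put $G=\sum_vc_vF(v)$. Then $G\to F$ in $L^\infty$ as $h\to0$. For small $h$, we have $G=F$ on every simplex that meets $K$.

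Let $\omega_h(x)=h^{-1}\sup_{|y-x|\le\sqrt nh}|F(y)-F(x)|$. On any simplex, $|\nabla G|\le h\,(\inf_\Delta\omega_h)\sum_v|\nabla c_v|$. For small $h$, the density $\pi$ varies by a factor of at most $2$ on each simplex that meets the support of $F$. So \eqref{eq:cv} gives $\int_\Delta|\nabla G|^2d\mu\le C(n)\int_\Delta\omega_h^2\,d\mu$. The functions $\omega_h$ are uniformly bounded, and $\limsup_{h\to0}\omega_h\le\sqrt n\,|\nabla F|$ a.e.\ by Rademacher's theorem. Therefore
\[
\limsup_{h\to0}\|\nabla G-\nabla F\|^2\le C(n)\int_{\R^n\setminus K}|\nabla F|^2\,d\mu .
\]
Below, $h$ is fixed and so small that $G$ satisfies the required bounds with $\eta/2$.

\emph{Step 3: a random coordinate.} Call $v$ \emph{bound to $j$} if the support of $\beta_v$ meets $\Omega_j\cap\operatorname{supp}\chi$, and \emph{free} if it is bound to no $j$. For small $h$, a vertex bound to $j$ lies in $\Omega_j$, and no simplex has vertices bound to different indices. Merge all vertices outside a large ball into one free vertex. Its weight is the sum of their weights, and its value of $F$ is $0$. There are now finitely many vertices.

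On $\Omega_j$ write $F=F_j\circ y_j$, where $y_j:\R^n\to\R^r$ and $F_j:\R^r\to\R^n$ are affine and $\ker\nabla y_j=\ker\nabla F$. After translations, we may assume that the closed convex hulls $B_j$ of the sets $y_j(\Omega_j)$ are disjoint. Put $z_v=y_j(v)$ if $v$ is bound to $j$. For the free vertices, take $z_v$ independent and uniform in the unit ball of $\R^r$. Define
\[
\xi=\sum_vc_vz_v\in H^1(\R^n;\R^r).
\]
This map is constant outside a compact set, and it equals $y_j$ near $K\cap\Omega_j$.

\emph{Step 4: almost surely, $c_v\in H_\xi$ for every free $v$.} Fix a free vertex $v$, write $z=z_v$, and condition on the other positions. Let $\Lambda$ be the finite union of all segments $[z_u,z_{u'}]$ with $u,u'\ne v$. On $E=\{c_v>0\}$ we have $\chi=0$, so at most three weights are nonzero. Hence
\[
\xi=c_vz+(1-c_v)y\quad\text{with }y\in\Lambda\qquad\text{a.e.\ on }E.
\]
Almost everywhere outside $E$, the maps $\xi$ and $\xi^0=\sum_{u\ne v}c_uz_u$ agree, and so do their gradients. Note that $\xi^0$ does not depend on $z$.

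Two segments span an affine subspace of dimension at most $3<r$. So almost surely $z$ has positive distance $\varrho$ from the union of these subspaces over all pairs of segments of $\Lambda$. For $t\ne t'$ and $y,y'\in\Lambda$,
\[
\big(tz+(1-t)y\big)-\big(t'z+(1-t')y'\big)=(t-t')(z-y''),
\]
where $y''$ is an affine combination of $y$ and $y'$. Thus $tz+(1-t)y\mapsto t$, for $t\in[0,1]$ and $y\in\Lambda$, is well defined and $1/\varrho$-Lipschitz. Extend it to a Lipschitz function $\psi:\R^r\to[0,1]$. Then $\psi\circ\xi=c_v$ on $E$.

Fix a rational $s\in(0,1)$. Let $d(\zeta)$ be the distance of $\zeta\in\R^r$ from the truncated cone $\{tz+(1-t)y:t\in[s,1],\ y\in\Lambda\}$. If $d(\zeta)\le\delta$, then $z$ lies within $\delta/s$ of the affine span of $\zeta$ and one segment of $\Lambda$. This span has codimension at least $r-2\ge2$. Consequently
\begin{equation}\label{eq:smallball}
\Prob\big(d(\zeta)\le\delta\big)\le C\delta^2\qquad\text{for all }\zeta\in\R^r,\ \delta>0,
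\end{equation}
where $C$ depends only on $r$, $s$ and the number of segments.

For small $\delta$, let $\vartheta_\delta$ be the logarithmic cutoff that equals $1$ for $d\le\delta^2$, equals $\log(\delta/d)/\log(1/\delta)$ for $\delta^2\le d\le\delta$, and vanishes for $d\ge\delta$. Then
\[
u_\delta=\big((\psi-s)_+\,\vartheta_\delta\big)\circ\xi\in H_\xi,\qquad u_\delta=(c_v-s)_+\quad\text{on }E .
\]
Outside $E$ we have $(c_v-s)_+=0$, and therefore
\[
\|u_\delta-(c_v-s)_+\|_{H^1}^2\le2(1+\operatorname{Lip}\psi)^2\int\Theta_\delta(\xi^0)\big(1+|\nabla\xi^0|^2\big)\,d\mu,
\]
where
\[
\Theta_\delta=\one\{d\le\delta\}+\frac{\one\{\delta^2\le d\le\delta\}}{d^2\log^2\delta}.
\]
Summing \eqref{eq:smallball} over dyadic scales gives $\E\,\Theta_\delta(\zeta)\le C'/|\log\delta|$, uniformly in $\zeta$. So the expectation of the last integral tends to zero. By Fatou's lemma, almost surely the integral itself tends to zero along a subsequence of $\delta=1/2,1/3,\dots$. Thus $(c_v-s)_+\in H_\xi$. Letting $s\to0$ gives $c_v\in H_\xi$.

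\emph{Step 5: conclusion.} Fix positions for which Step~4 holds for all free vertices. Then
\[
m=1-\sum_{v\text{ free}}c_v\qquad\text{and}\qquad w=\xi-\sum_{v\text{ free}}c_vz_v
\]
have components in $H_\xi$. Where $m>0$, the active bound vertices belong to a single index $j$. There $w/m\in B_j$, and $m\,F_j(w/m)=\sum_{v\text{ bound}}c_vF(v)$.

Let $F_0=F_j$ on $B_j$. This function is Lipschitz, because the $B_j$ are disjoint and compact. So $(w,m)\mapsto m\,F_0(w/m)$ is Lipschitz on the cone $\{m>0,\ w/m\in\bigcup_jB_j\}$. It extends to a Lipschitz map $\Phi$ on $\R^{r+1}$, and $\Phi(0,0)=0$. Hence
\[
G=\sum_{v\text{ free}}c_vF(v)+\Phi(w,m)
\]
has components in $H_\xi$.

It remains to make $\xi$ smooth. Choose $g\in C_b^1(\R^r;\R^n)$ with $g\circ\xi$ as close to $G$ in $H^1$ as we wish. Mollify $\xi$ with a symmetric kernel of small support. The result $\tilde\xi$ is an RC. It still equals $y_j$ near $K\cap\Omega_j$, so $\ker\nabla\tilde\xi=\ker\nabla F$ on $K$. As the support of the kernel shrinks, $g\circ\tilde\xi\to g\circ\xi$ in $H^1$. The pair $(\tilde\xi,\ g\circ\tilde\xi)$ has all the required properties. \qed

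\end{document}
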